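# Free Migration between Voting Groups in Stochastic Environment: The Square-Root Law and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society is divided into any number of groups that vote as blocs on Gaussian random proposals. Its members migrate to groups with a higher expected gain. For the neutral environment and simple majority, we prove that every trajectory of the mean-field migration equation converges, and that the limit obeys Penrose's law: the voting power of a group is proportional to the square root of its size. All participants then gain equally and receive at least $1/\sqrt2$ of the greatest possible per capita gain, whereas one closed group can reduce this fraction almost to zero. The constant is sharp. It also bounds the long-run average efficiency of a finite society from any initial partition. In the same equation, a group more than five times as large as each rival absorbs the society, although exponentially many multigroup states are stable. In a finite society and neutral environment, profitable moves and pairwise mergers lead to a single group under every threshold at which no one can pass or block a proposal alone. For nonneutral environments and simple majority, the mean-field dynamics makes decisions against the trend of the environment exponentially rare in the long run.

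## 1. Introduction

A.V. Malishevskii observed that voters guided only by their own interests can be ruined by a sequence of proposals each of which they approve almost unanimously [2]. Borzenko, Lezina, Loginov, Tsodikova, and Chebotarev [1] suggested a remedy that relies on self-interest. Some participants form a group that votes for its common benefit. Attracted by its results, the others join, until the interest of the group is the interest of all. To examine this scenario, later called the *snowball of cooperation*, they used a model with stochastically generated proposals. They treated one group, argued informally that groups do better to unite than to compete, and left the interaction of several groups for future study.

Exact formulas for one group were obtained in [3], and two groups were considered in [4, 5]. The closest work is that of Chebotarev and Ivanova [6], who analyze profitable transitions in societies of egoists and one or two groups. They show that under simple majority the transfers between two groups widen the difference in size. They also find cycles when the threshold can change as well.

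In the theory of voting power, Gelman [7] showed that forming blocs is a prisoner's dilemma, and suggested it as a source of permanent instability (see also [8]). Incentives to join or change blocs were studied in [9–11].

What happens when arbitrarily many open groups compete? A small transfer can change the powers of all groups abruptly, and every migrant affects the gains of all the others. Thus it is not evident that migration settles down, or that its outcome is tolerable for the society.

Our main results, Theorems 1 and 2, answer both questions for the neutral environment and simple majority. Migration leads to the square-root law, which Penrose [12] proposed as a norm for the design of assemblies. It also secures at least $1/\sqrt2$ of the optimal gain, whatever the number of groups. Theorems 3 and 4 give conditions under which the snowball takes in everyone, and Theorem 5 concerns the nonneutral environment.

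The key observation is that migration increases the ratio
$$\mathsf E\Big|\sum_i x_i\varepsilon_i\Big|\Big/\Big(\sum_i x_i^{3/2}\Big)^{2/3},$$
where $x_i$ are the shares of the groups and $\varepsilon_i$ are independent fair signs. This connects the social dynamics with Khintchine's inequality.

## 2. Model of Social Dynamics

### 2.1. Basic Model

There are $n$ participants. A proposal is a vector $(d_1,\dots,d_n)$ of independent capital increments with distribution $N(\mu,\sigma^2)$. The environment is *neutral* if $\mu=0$.

The society is divided into $k$ groups of sizes $w_i$ and shares $x_i=w_i/n$. An egoist is a group of size one. Every group follows principle B of [1]: all its members vote "for" ($\varepsilon_i=1$) if the sum of their increments is positive, and "against" ($\varepsilon_i=-1$) otherwise. A proposal is accepted if the share of its supporters exceeds the threshold $\alpha$.

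Let $\chi(\varepsilon)$ be the indicator of acceptance and $P=\mathsf E\chi$. The *power* (Penrose–Banzhaf measure) of group $i$ is the probability that its vote is decisive:
$$\beta_i=\mathsf E(\chi\mid\varepsilon_i=1)-\mathsf E(\chi\mid\varepsilon_i=-1).$$

Denote by $f$ and $F$ the standard normal density and distribution function, and put $m=\mu\sqrt n/\sigma$, $m_i=m\sqrt{x_i}$. Let $\zeta_i$ be the total increment proposed to group $i$, divided by $\sigma\sqrt{w_i}$. The variables $\zeta_i\sim N(m_i,1)$ are independent, and $\mathsf E[(\zeta_i-m_i)\chi]=\beta_if(m_i)$. Therefore the expected one-step gain of a member of group $i$ is
$$\mu P+\frac{\sigma}{\sqrt{2\pi n}}\,u_i,\qquad u_i=\frac{\beta_ie^{-m_i^2/2}}{\sqrt{x_i}}. \tag{1}$$
For $\mu=0$ this is formula (15) of [6]. With the standard normal variable $Z=\sum\sqrt{x_i}(\zeta_i-m_i)$, we have
$$\bar u:=\sum_i x_iu_i=\sqrt{2\pi}\,\mathsf E(Z\chi)\le1. \tag{2}$$

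In the neutral environment, the greatest per capita gain over all decision rules is $\sigma/\sqrt{2\pi n}$, and the united society attains it. In this case we call $\bar u$ the *efficiency* of the society.

### 2.2. Migration

As in [1, Sec. 2.2], a participant may join those who do better. We use proportional imitation [13]. At each step two participants are drawn uniformly and independently. If they belong to groups $i$ and $j$, the first joins group $j$ with probability
$$\rho_{ij}=\max(u_j-u_i,0)/\sqrt n.$$
This is at most one because $0\le u_j\le\sqrt n$. Given the current partition,
$$\mathsf E\,\Delta x_i=n^{-3/2}x_i(u_i-\bar u). \tag{3}$$

Measuring the time $t$ in units of $n^{3/2}$ steps and treating the shares as real numbers gives the *mean-field equation*
$$\dot x_i=x_i(u_i-\bar u),\qquad i=1,\dots,k. \tag{4}$$
Its right-hand side is discontinuous where a *tie* is possible, that is, where some set of groups has share exactly $\alpha$. We therefore allow $\chi$ to take any value in $[0,1]$ at a tie.

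A *trajectory* is an absolutely continuous solution of (4) with positive initial shares and any measurable choice of these values. Trajectories exist for all $t\ge0$ by the theory of differential inclusions [14], and their uniqueness will not be needed. Since $u_i\ge0$ and $\bar u\le1$, the shares remain positive.

Theorems 1, 3, and 5 concern equation (4). Theorems 2 and 4 concern the finite society and involve no approximation.

## 3. Some Examples

Let $\alpha=1/2$ and, at first, $\mu=0$. In a society of egoists,
$$\bar u=\sqrt n\binom{n-1}{\lfloor n/2\rfloor}2^{1-n}\longrightarrow\sqrt{2/\pi}\approx0.798.$$

Now let the egoists face one closed group of size $g=\lceil2\sqrt{n\ln n}\rceil+1$. An egoist can be decisive only if the vote margin of the other egoists is at least $g-1$ in absolute value. By Hoeffding's inequality, this has probability at most $2n^{-2}$. Hence
$$\bar u\le\sqrt{g/n}+2n^{-3/2}\longrightarrow0.$$
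A small closed group thus destroys almost all the benefit of voting, which is the dilemma described in [7].

Openness does not always produce a snowball. If there are three groups, each with a share below one half, then all have power $1/2$. People leave the largest group, and the shares tend to $1/3$, with $\bar u\to\sqrt3/2$.

Unequal groups can coexist too. The shares $(4,4,1,1,1)/11$ give the powers $(\frac12,\frac12,\frac14,\frac14,\frac14)$, so that $u_i=\sqrt{11}/4$ for every $i$.

Finally, let $\mu=-\sigma n^{-1/3}$ and let the egoists face a closed group of size $\lfloor n^{2/3}\rfloor$. Their margin has mean $-(\sqrt{2/\pi}+o(1))n^{2/3}$ and variance at most $n$, so the group decides with probability tending to one. Consequently $P\to F(-1)\approx0.16$, although almost every proposal harms the society. By (1) and (2), the per capita loss is of order $\sigma n^{-1/3}$.

## 4. On the Powers of the Groups

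In this section $\mu=0$, so the votes are independent fair signs and $u_i=\beta_i/\sqrt{x_i}$. We record some known facts in the form needed below. The additivity in the next lemma is a standard property of the Banzhaf measure (cf. [15]).

**Lemma 1.** *In a finite society with any threshold, fix all groups except two, whose total size is $N$. Let $C(a)$ be the power of one of the two when its size is $a$. Then $C$ is nondecreasing, and $C(a)+C(N-a)=C(N)$.*

*Proof.* Let $\tau$ be $\alpha n$ minus the number of supporters outside the two groups. Conditioning on the vote of the second group gives
$$C(a)=\tfrac12\mathsf P(0\le\tau<a)+\tfrac12\mathsf P(N-a\le\tau<N). \tag{5}$$
Both assertions follow. ∎

Now let $\alpha=1/2$. Write $\|\cdot\|$ for the Euclidean norm, and put
$$\Phi(z)=\mathsf E|\langle z,\varepsilon\rangle|,\qquad G(x)=\sum_i x_i^{3/2}.$$
The power vector is $\beta=\mathsf E[(2\chi-1)\varepsilon]$, where $2\chi-1=\operatorname{sgn}\langle x,\varepsilon\rangle$ outside ties. For any nonnegative weight vector $x$, let $B(x)$ be the set of vectors given by this formula as the values of $\chi$ at ties vary.

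The set $B(x)$ is convex and compact, and depends only on the signs of the numbers $\langle x,\varepsilon\rangle$. Also, $B(x')\subset B(x)$ for all $x'$ near $x$. For $\beta\in B(x)$,
$$\langle\beta,x\rangle=\Phi(x),\qquad\langle\beta,z\rangle\le\Phi(z)\quad\text{for all }z. \tag{6}$$

Khintchine's inequality with Szarek's constant [16] states that $\Phi(z)\ge\|z\|/\sqrt2$. For a vector of shares, convexity and the Cauchy–Schwarz inequality give $k^{-1/2}\le G(x)\le\|x\|\le1$. Hence
$$\hat u:=\frac{\sum x_i^{3/2}u_i}{G(x)}=\frac{\Phi(x)}{G(x)}\ge\frac1{\sqrt2},\qquad \Phi(x)\ge\frac1{\sqrt{2k}},\qquad \frac1{\sqrt2}\le\|\beta\|\le1. \tag{7}$$
The upper bound on $\|\beta\|$ is Bessel's inequality. The lower bound follows from $\|\beta\|\|x\|\ge\Phi(x)$ and is due to Gotsman and Linial [17].

## 5. Case of Neutral Environment

### 5.1. Simple Majority: Convergence to the Square-Root Law

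**Theorem 1.** *Let $\mu=0$ and $\alpha=1/2$, and let $k$ be arbitrary.*

*(a) Every trajectory of (4) converges to a point $x^*$. There is $\beta^*\in B(x^*)$ such that $\int_t^{t+1}\|\beta(\tau)-\beta^*\|\,d\tau\to0$ and*
$$\beta_i^*=u^*\sqrt{x_i^*}\quad\text{for all }i,\qquad u^*=\|\beta^*\|\ge1/\sqrt2. \tag{8}$$

*(b) For Lebesgue-almost every initial state, and every trajectory starting there, $\beta^*$ is the power vector of a weighted majority game without ties.*

Thus the members of all surviving groups obtain the same fraction $u^*$ of the optimal gain. Two equal groups, with ties rejected, show that $1/\sqrt2$ is attained.

*Proof.* **Change of variables.** Take any $r(0)>0$ and solve $\dot r=r(\bar u-r)/2$. Since
$$1\ge\bar u=\sum\beta_i\sqrt{x_i}\ge\Phi(x)\ge(2k)^{-1/2},$$
the function $r$ stays between two positive constants. Put $y_i=r\sqrt{x_i}$ and introduce a new time $s$ by $ds=r\,dt/2$. By (4), $\frac d{dt}\sqrt{x_i}=\frac12(\beta_i-\bar u\sqrt{x_i})$. Denoting $d/ds$ by a prime, we get
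$$y'=\beta-y,\qquad\beta\in B(y^2), \tag{9}$$
where $y^2=(y_1^2,\dots,y_k^2)$. Moreover, $0<y_i\le\max(y_i(0),1)$, and $\|y\|=r$ is bounded away from zero.

**A Lyapunov function.** Let
$$V(y)=\Phi(y^2)-\tfrac23\sum y_i^3.$$
By (6), the function $\tau\mapsto\Phi(y(\tau)^2)-\langle\beta(s),y(\tau)^2\rangle$ is nonnegative and vanishes at $\tau=s$. Its derivative there is zero for almost every $s$. Hence
$$V'=2\sum y_iy_i'(\beta_i-y_i)=2\sum y_i(y_i')^2 .$$
Since $V$ is bounded along the trajectory,
$$\int_0^\infty\sum_i y_i(y_i')^2\,ds<\infty. \tag{10}$$
So $(y_i^{3/2})'$ is square integrable, and the oscillation of $y$ on $[s,s+1]$ tends to zero.

**Limit points.** Suppose that $y(s_l)\to y^*$ and $s_l\to\infty$. By (9),
$$\int_{s_l}^{s_l+1}\beta\,ds=y(s_l+1)-y(s_l)+\int_{s_l}^{s_l+1}y\,ds\longrightarrow y^*. \tag{11}$$
For large $l$, the integrand on the left lies in the closed convex set $B((y^*)^2)$. Thus every limit point satisfies $y\in B(y^2)$.

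This inclusion has finitely many nonnegative solutions. Indeed, there are finitely many sets $B(\cdot)$. If two solutions $y,\tilde y$ have $B(y^2)=B(\tilde y^2)$, then (6) gives $\langle y-\tilde y,y^2\rangle=\langle y-\tilde y,\tilde y^2\rangle=0$. Therefore
$$D(y,\tilde y):=\sum_i(y_i+\tilde y_i)(y_i-\tilde y_i)^2=0,$$
and $y=\tilde y$.

The limit set of a bounded continuous curve is connected, so $y(s)$ converges to some $y^*\ne0$. Setting $\beta^*=y^*$ and $x^*=(y^*)^2/\|y^*\|^2$, we obtain (8) from (7).

If $y_i^*>0$, then $\beta_i-y_i$ is square integrable by (10). If $y_i^*=0$, then $\beta_i\ge0$ and its integral over $[s,s+1]$ tends to zero by (11). In both cases $\int_s^{s+1}|\beta_i-\beta_i^*|\to0$. Since $ds/dt$ lies between positive constants, (a) follows.

**Typical initial states.** For any two solutions of (9), relation (6) implies $\langle\beta-\tilde\beta,y^2-\tilde y^2\rangle\ge0$. Also $y_i'\ge-y_i$ and $\tilde y_i'\ge-\tilde y_i$. Therefore
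$$D'=\sum(y_i'+\tilde y_i')(y_i-\tilde y_i)^2+2\langle\beta-\tilde\beta,y^2-\tilde y^2\rangle-2D\ge-3D,$$
and $D(0)\le e^{3s}D(s)$.

Fix a positive integer $l$, and consider all solutions with $y(0)\in[1/l,l]^k$ on the interval $0\le s\le l$. They are uniformly bounded and have uniformly bounded speed. By the last inequality, the map $(s,y(s))\mapsto(s,y(0))$ is well defined and Lipschitz on the set they sweep out in $\mathbb R^{k+1}$.

The points at which $y^2$ admits a tie form a null set, so their image is null. By Fubini's theorem, for almost every $y(0)$ all solutions are free of ties at almost all times. Then $\beta(s)$ belongs, for almost all $s$, to the finite set of power vectors of games without ties. By (a), so does $\beta^*$. Finally, for almost every $x(0)$ we can choose $r(0)$ so that $y(0)$ has this property. ∎

*Note 1.* Fang and Wang [18, Theorem 4] proved that every linear threshold function has Fourier weight at least $0.7423^2$ on levels zero and one. For a weighted majority game without ties, this says that $\|\beta\|\ge0.7423$. Hence $u^*\ge0.7423$ for almost every initial state, which is 93% of the level of a large society of egoists. The conjecture of Benjamini, Kalai, and Schramm [19] would give $u^*\ge\sqrt{2/\pi}$, so that typically nobody would end below that level. We do not prove this sharper bound.

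### 5.2. Simple Majority: A Finite Society

Let $\operatorname{Av}_T$ denote the expectation averaged over steps $0,\dots,T-1$ of the process of Sec. 2.2, and put $t=T/n^{3/2}$. Sums are taken over nonempty groups.

**Theorem 2.** *Let $\mu=0$ and $\alpha=1/2$, and consider any partition of $n$ participants into $k$ groups, egoists included.*

*(a) For the process starting from this partition,*
$$\operatorname{Av}_T\bar u\ge\frac1{\sqrt2}-\frac{\ln k}{3t}.$$

*(b) If $n\ge8$, then also*
$$\operatorname{Av}_T\Big[\Big(\sum_i x_i|u_i-\hat u|\Big)^2\Big]\le\sqrt k\Big(\frac{\ln 8k}{6t}+\frac{3k}n\Big).$$

*(c) If in this partition nobody can raise his expected gain by moving to another group, then for all $i,j$*
$$u_j\le u_i\sqrt{1+1/w_j},\qquad u_i\ge\sqrt{\frac n{2(n+k)}}\ge\frac12.$$

By (b), the square-root law holds approximately in the long run whenever $k=o(n^{2/3})$. Part (c) does not depend on any rule of migration.

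*Proof.* (a) The function $\ln G$ is convex along every transfer between two groups. Indeed, its second derivative along a transfer between $i$ and $j$ is
$$\frac3{4G^2}\Big[(x_i^{-1/2}+x_j^{-1/2})G-3(\sqrt{x_j}-\sqrt{x_i})^2\Big].$$
Assume that $\theta=\sqrt{x_i/x_j}\le1$. Since $G\ge x_j^{3/2}$, the bracket is at least $x_j[1+\theta^{-1}-3(1-\theta)^2]$. This is nonnegative: for $\theta\le1/2$ we have $1+\theta^{-1}\ge3$, and otherwise $3(1-\theta)^2<1$.

Thus every move satisfies $\Delta\ln G\ge\langle\nabla\ln G,\Delta x\rangle$. By (3) and (7),
$$\mathsf E\,\Delta\ln G\ge\tfrac32n^{-3/2}(\hat u-\bar u)\ge\tfrac32n^{-3/2}\big(1/\sqrt2-\bar u\big).$$
Sum over the steps and use $-\frac12\ln k\le\ln G\le0$.

(b) Put $\Lambda=\ln\Phi-\frac23\ln G$. Since $G/\sqrt2\le\Phi\le\|x\|\le G^{2/3}$, we have $-\frac16\ln8k\le\Lambda\le0$.

Consider a move from $i$ to $j$, and let $z=(\beta_j-\beta_i)/(n\Phi)$. By (7), $|z|\le\sqrt{2k}/n\le1/2$. By (6),
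$$\Delta\ln\Phi\ge\ln(1+z)\ge z-z^2\ge z-2k/n^2.$$
The inequality $(1+v)^{3/2}\le(1+v)(1+v/2)$, valid for $v\ge-1$, gives
$$\Delta\ln G\le\frac{\Delta G}G\le\frac{3(\sqrt{x_j}-\sqrt{x_i})}{2nG}+\frac{\sqrt k\,(x_i^{-1/2}+x_j^{-1/2})}{2n^2}.$$

The probability of this move is at most $x_ix_ju_j/\sqrt n$. Furthermore,
$$\sum_{i,j}x_ix_ju_j\le1,\qquad\sum_{i,j}x_ix_ju_j(x_i^{-1/2}+x_j^{-1/2})\le\sum\sqrt{x_i}+\sum\beta_j\le2\sqrt k.$$
So the second-order terms lower $\mathsf E\,\Delta\Lambda$ by at most $3kn^{-5/2}$. By (3), the first-order terms contribute $n^{-3/2}$ times
$$\sum_i\Big(\frac{\beta_i}\Phi-\frac{\sqrt{x_i}}G\Big)x_i(u_i-\bar u)=\frac1\Phi\sum_i x_i^{3/2}(u_i-\hat u)^2\ge\frac1{\sqrt k}\Big(\sum_i x_i|u_i-\hat u|\Big)^2.$$
The equality uses $\sum x_i^{3/2}(u_i-\hat u)=0$. The inequality uses $\Phi\le1$ and the Cauchy–Schwarz inequality. Summing over the steps proves (b).

(c) By Lemma 1, a newcomer does not reduce the power of group $j$. Hence $\beta_i/\sqrt{w_i}\ge\beta_j/\sqrt{w_j+1}$ for $j\ne i$, and this is trivial for $j=i$. This is the first assertion. Squaring, multiplying by $w_j+1$, and summing over $j$ gives $u_i^2(n+k)/n\ge\|\beta\|^2\ge1/2$. ∎

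*Note 2.* A guarantee remains if the participants compare actual increments, as in [1]. Let the first participant $a$ of the pair join the group of the second, $b$, whenever the current proposal is accepted and $d_b>d_a$. For $i\ne j$, the odd part of $\mathsf E(\chi\mid\varepsilon_i,\varepsilon_j)$ is $(\beta_i\varepsilon_i+\beta_j\varepsilon_j)/2$. The arcsine formula for the signs of correlated normal variables then gives
$$\rho_{ij}-\rho_{ji}=\mathsf E[\chi\operatorname{sgn}(d_b-d_a)]=\frac{v_j-v_i}{\pi\sqrt{2n}},\qquad v_i=u_i\sqrt{2w_i}\,\arcsin\frac1{\sqrt{2w_i}}.$$
Here $u_i\le v_i\le\pi u_i/\sqrt8$. Repeating the proof of (a) with $v$ in place of $u$ yields $\operatorname{Av}_T\bar u\ge2/\pi-4\ln k/(3t)$.

### 5.3. Simple Majority: When the Leader Absorbs the Society

**Theorem 3.** *Consider equation (4) with $\mu=0$ and $\alpha=1/2$.*

*(a) If $x_1(0)>5x_j(0)$ for all $j\ge2$, then $x_1(t)\to1$, however small $x_1(0)$ may be. The factor $5$ cannot be replaced by a number below $2$.*

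*(b) For odd $k\ge3$, there are at least $2^{(k-3)/2}$ asymptotically stable states with $k$ positive shares, distinct up to renumbering.*

*Proof.* (a) We first show that for every integer $l\ge1$,
$$x_1>(2l+1)\max_{j\ge2}x_j\quad\Longrightarrow\quad\beta_1\ge(l+1)\max_{j\ge2}\beta_j. \tag{12}$$

Let $x_i>x_j$, and let $R$ be the vote margin of the other groups. The difference $\beta_i-\beta_j$ is the expected increase of $\chi$ when $(\varepsilon_i,\varepsilon_j)$ changes from $(-1,1)$ to $(1,-1)$. Thus
$$\beta_i-\beta_j\ge\mathsf P(|R|<x_i-x_j).$$
In particular, one of the largest rivals of group 1 has the greatest power among them. Call it group 2, and rescale the weights so that $x_2=1$ and $x_1=\lambda$. For $R=\sum_{j\ge3}x_j\varepsilon_j$, symmetry gives
$$\beta_2\le\mathsf P(\lambda-1\le R\le\lambda+1).$$

We use a reflection argument, as in the segment comparison of Keller and Klein [20]. Let $0<c\le\lambda-1$. On the last event there is a first partial sum of $R$ that is at least $c$, and it lies in $[c,c+1)$. Reversing all later signs is an injection, and it sends $R$ into $[2c-\lambda-1,\,2c-\lambda+3)$.

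Hence $R$ falls into each interval $[a,a+4)\subset(1-\lambda,\lambda-1)$ with probability at least $\beta_2$. If $\lambda>2l+1$, there are $l$ disjoint intervals of this kind. So $\beta_1-\beta_2\ge l\beta_2$, which proves (12).

While $x_1>5\max_{j\ge2}x_j$, relations (9) and (12) give
$$\big(e^s(y_1-\sqrt5\,y_j)\big)'=e^s(\beta_1-\sqrt5\,\beta_j)\ge0.$$
The initial inequalities therefore persist, and $\beta_1\ge3\beta_j$ at all times. By Theorem 1, $\lambda^*=x_1^*/\max_{j\ge2}x_j^*\ge9$.

Suppose that $\lambda^*$ is finite, and choose $l\ge3$ with $2l+1<\lambda^*\le2l+3$. Then (12) applies at all large times, and (8) gives $\lambda^*\ge(l+1)^2>2l+3$. This contradiction shows that $x_1^*=1$.

For the last claim, take shares proportional to $(\lambda,1,\dots,1)$ with $1<\lambda<2$ and a positive even number of ones. All powers are equal, so the ratio $\lambda$ decreases to $1$.

(b) A state without ties whose positive shares are proportional to $\beta_i^2$ is asymptotically stable. Indeed, $\beta$ is constant near it, and by (9) the point $y$ moves straight toward $\beta$. Any odd number of equal groups, at least three, gives such a state.

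Given such a state, take $\beta_i^2$ as its weights and add $2l$ groups of weight $1$. Since $\sum\beta_i^2\le1$, the old groups decide exactly when the new ones split evenly, which has probability $p=\binom{2l}l4^{-l}$. The new groups have power $p$, and the old ones have powers $p\beta_i$. The weights are again proportional to the squared powers, and there are no ties.

The new groups are strictly larger than the old ones. Iteration therefore gives a different state for each of the $2^{(k-3)/2}$ compositions of the number $(k-1)/2$. ∎

### 5.4. Other Values of the Decision Threshold

Simple majority is the only threshold for which migration guarantees an efficiency bounded away from zero uniformly in $k$. Let $0<\alpha<1$, $\alpha\ne1/2$, and take $k$ equal groups with $\alpha k$ not an integer. Near this state, all groups have the same power
$$\beta=\binom{k-1}{\lfloor\alpha k\rfloor}2^{1-k},$$
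and $\frac d{dt}\ln(x_i/x_j)=\beta(x_i^{-1/2}-x_j^{-1/2})$. The state is thus asymptotically stable, while its efficiency $\beta\sqrt k$ is exponentially small in $k$.

All such traps disappear if groups may unite. Call an individual move, to another group or to the egoists, *profitable* if it strictly raises the expected gain of the mover. Call a merger of two groups *profitable* if it strictly raises the expected gains in both.

**Theorem 4.** *Let $\mu=0$ and $1/n\le\alpha<1-1/n$. From any partition of the finite society, some sequence of profitable moves and mergers leads to a single group, where no profitable change exists. Hence, if profitable changes are chosen uniformly at random, the society unites with probability one.*

*Proof.* A participant who leaves the united society has zero power, so leaving is not profitable. For $k\ge2$, we show that profitable changes can either reduce $k$, or preserve $k$ and increase $\sum w_i^2$. This suffices because there are finitely many partitions.

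For a pair of groups of total size $N$, put $U(a)=C(a)/\sqrt a$. A move from the group of size $b$ to the group of size $a$ is profitable if and only if $U(a+1)>U(b)$.

**Case 1: some group has zero power.** The decision is not constant, so another group has positive power. By Lemma 1, the members of the first can profitably move to the second one by one.

**Case 2: all powers are positive, and two sizes differ by a factor less than 8.** Make profitable moves between these two groups as long as possible. A profitable move cannot be profitably reversed, so all moves go in one direction and the process stops. If a group has vanished or the merger is now profitable, then $k$ decreases.

Otherwise the final sizes can be denoted by $a,b$ so that $U(a)\ge U(N)$, and we also have $U(a+1)\le U(b)$. Normalize $C(N)=1$. By Lemma 1, $C(a)/\sqrt{a+1}\le(1-C(a))/\sqrt b$. Hence
$$\sqrt{\frac a{a+b}}\le C(a)\le\frac{\sqrt{a+1}}{\sqrt{a+1}+\sqrt b}.$$
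Squaring and simplifying gives $b\ge4a^2(a+1)\ge8a$. The pair has become more unequal, so $\sum w_i^2$ has increased.

**Case 3: all powers are positive, and any two sizes differ by a factor at least 8.** Take the two smallest groups, of sizes $a<b$. Distinct subset sums of the remaining sizes differ by at least $\frac67\cdot8b>N$. Thus at most one value of $\tau$ in (5) lies in $[0,N)$, and $C/C(N)$ takes only the values $0,\frac12,1$.

Both powers are positive, so $C=C(N)/2$ throughout $[a,b]$. Members of the larger group can profitably move to the smaller one until the sizes differ by at most one. Each size then exceeds $N/4$, so the merger is profitable. ∎

## 6. Cases of Favorable and Unfavorable Environment

For $\mu\ne0$, let $Q$ be the probability of a decision against the trend of the environment: $Q=1-P$ if $\mu>0$, and $Q=P$ if $\mu<0$. The last example of Sec. 3 shows that a closed group can keep $Q$ near $0.16$ while $n\mu^2/\sigma^2\to\infty$. Migration excludes this.

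**Theorem 5.** *Let $\mu\ne0$ and $\alpha=1/2$. For any $k$ and every trajectory of (4),*
$$\limsup_{t\to\infty}\frac1t\int_0^tQ\,d\tau\le\exp\Big(-\frac{n\mu^2}{18\sigma^2}\Big).$$
*Consequently, the lower limit of the time-averaged per capita gain is at least $\max(\mu,0)-2\sigma/\sqrt n$.*

*Proof.* We need the inequality
$$h(z):=f(z)(2F(z)-1)-zF(z)(1-F(z))\ge0,\qquad z\ge0. \tag{13}$$
Differentiation gives $h'=2f^2-F(1-F)$ and $h''=f\cdot(2F-1-4zf)$. The ratio
$$\frac{2F-1}{zf}=2\int_0^1e^{z^2(1-v^2)/2}\,dv$$
increases from $2$ to infinity, so $h'$ first decreases and then increases. Since $h'(0)=1/\pi-1/4>0$ and $h'(\infty)=0$, the derivative changes sign once, from plus to minus. As $h(0)=h(\infty)=0$, (13) follows.

Replacing $\mu$ by $-\mu$ and $\chi(\varepsilon)$ by $1-\chi(-\varepsilon)$ preserves (4) and $Q$. We may thus assume that $m>0$. Put
$$p_i=F(m_i),\qquad q_i=1-p_i,\qquad b_i=f(0)u_i=\frac{m\beta_if(m_i)}{m_i},\qquad\bar b=\sum x_ib_i.$$

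Consider the vote margin $S=\langle x,\varepsilon\rangle$ and its mean $H=\sum x_i(p_i-q_i)\in(0,1]$. Since $\chi S=\max(S,0)\ge S$,
$$2\sum x_ip_iq_i\beta_i=\operatorname{Cov}(\chi,S)\ge H-PH=QH. \tag{14}$$

Let $\gamma_i=x_i\,\partial H/\partial x_i=x_i(p_i-q_i)+x_im_if(m_i)$. Since $m_if(m_i)\le(p_i-q_i)/2$, we have $\sum\gamma_i\le\frac32H$. By (13) and (14),
$$\sum\gamma_ib_i\ge m\sum x_ip_iq_i\beta_i\ge\tfrac12mQH.$$
Therefore, along the trajectory,
$$f(0)\frac d{dt}\ln H=\frac1H\sum\gamma_i(b_i-\bar b)\ge\tfrac12mQ-\tfrac32\bar b. \tag{15}$$

By (2), $\bar b=-\mathsf E[Z(1-\chi)]$. Jensen's inequality for the probability measure with density $(1-\chi)/Q$ gives $e^{\lambda\bar b/Q}\le e^{\lambda^2/2}/Q$ for all $\lambda$. Taking $\lambda=\bar b/Q$, we obtain
$$\bar b\le\psi(Q):=Q\sqrt{2\ln(1/Q)}.$$

The function $\psi$ is concave, and $\ln H\le0$. Integrating (15), we find that the time average $\bar Q_t$ satisfies
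$$m\bar Q_t\le3\psi(\bar Q_t)+O(1/t).$$
Every limit point of $\bar Q_t$ is therefore at most $e^{-m^2/18}$.

By (1), the per capita gain is at least $\mu P=\max(\mu,0)-|\mu|Q$. It remains to note that $|m|e^{-m^2/18}\le3e^{-1/2}<2$. ∎

## 7. Summary

1. In the neutral environment under simple majority, mean-field migration among any number of groups converges. Every participant keeps one vote, but the sizes of the groups adjust until their powers obey the square-root law.

2. Under the same conditions, the long-run average efficiency is at least $1/\sqrt2$, both in the mean-field equation and in a finite society. No positive bound uniform over societies holds for closed groups, or for migration under another threshold.

3. In that setting, migration alone need not unite the society. In the mean-field equation, a lead of more than five to one over each rival is sufficient.

4. In a finite society and neutral environment, profitable moves together with pairwise mergers unite the society under every threshold $1/n\le\alpha<1-1/n$. This gives a precise form to the argument of [1] in favor of uniting.

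5. In a nonneutral environment under simple majority, mean-field migration keeps the long-run frequency of decisions against the trend at or below $\exp(-n\mu^2/18\sigma^2)$.

## 8. Conclusions

The scenario of [1] values open groups because they may grow into the whole society. The results above show that, under simple majority, openness protects the society even when this growth stops and many groups remain.

Two questions are left open. We have not proved or disproved convergence of (4) for $\mu\ne0$ or $\alpha\ne1/2$. Also, the best efficiency bound for typical initial states in Theorem 1 is located only between $0.7423$ and $\sqrt{2/\pi}$, the upper value being approached by a large odd number of equal groups.

## References

1. Borzenko, V.I., Lezina, Z.M., Loginov, A.K., Tsodikova, Ya.Yu., and Chebotarev, P.Yu., Strategies of Voting in Stochastic Environment: Egoism and Collectivism, *Autom. Remote Control*, 2006, vol. 67, no. 2, pp. 311–328; arXiv:0902.4460.
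2. Mirkin, B.G., *Problema gruppovogo vybora* (Problem of Group Choice), Moscow: Nauka, 1974, pp. 92–95.
3. Chebotarev, P.Yu., Analytical Expression of the Expected Values of Capital at Voting in the Stochastic Environment, *Autom. Remote Control*, 2006, vol. 67, no. 3, pp. 480–492.
4. Chebotarev, P.Yu., Loginov, A.K., Tsodikova, Ya.Yu., Lezina, Z.M., and Borzenko, V.I., Analysis of Collectivism and Egoism Phenomena within the Context of Social Welfare, *Autom. Remote Control*, 2010, vol. 71, no. 6; arXiv:1006.0741.
5. Chebotarev, P.Yu., Loginov, A.K., Tsodikova, Ya.Yu., Lezina, Z.M., and Borzenko, V.I., Voting in a Stochastic Environment: The Case of Two Groups, 2011, arXiv:1105.0510.
6. Chebotarev, P. and Ivanova, A., Cooperation, Competition, and Social Dynamics in Voting on Stochastic Reforms, 2026, arXiv:2612.00058.
7. Gelman, A., Forming Voting Blocs and Coalitions as a Prisoner's Dilemma: A Possible Theoretical Explanation for Political Instability, *Contrib. Econom. Anal. Policy*, 2003, vol. 2, no. 1.
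8. Gelman, A., Katz, J.N., and Tuerlinckx, F., The Mathematics and Statistics of Voting Power, *Statist. Sci.*, 2002, vol. 17, no. 4, pp. 420–435.
9. Felsenthal, D.S. and Machover, M., Annexations and Alliances: When Are Blocs Advantageous A Priori?, *Soc. Choice Welfare*, 2002, vol. 19, pp. 295–312.
10. Leech, D. and Leech, R., Voting Power and Voting Blocs, *Public Choice*, 2006, vol. 127, pp. 285–303.
11. Eguia, J.X., Voting Blocs, Party Discipline and Party Formation, *Games Econom. Behav.*, 2011, vol. 73, pp. 111–135.
12. Penrose, L.S., The Elementary Statistics of Majority Voting, *J. Roy. Statist. Soc.*, 1946, vol. 109, pp. 53–57.
13. Schlag, K.H., Why Imitate, and If So, How?, *J. Econom. Theory*, 1998, vol. 78, pp. 130–156.
14. Filippov, A.F., *Differential Equations with Discontinuous Righthand Sides*, Dordrecht: Kluwer, 1988.
15. Lehrer, E., An Axiomatization of the Banzhaf Value, *Int. J. Game Theory*, 1988, vol. 17, pp. 89–99.
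16. Szarek, S.J., On the Best Constants in the Khinchin Inequality, *Studia Math.*, 1976, vol. 58, pp. 197–208.
17. Gotsman, C. and Linial, N., Spectral Properties of Threshold Functions, *Combinatorica*, 1994, vol. 14, pp. 35–50.
18. Fang, X. and Wang, T., A Two-regime Khintchine Inequality and an Improved Bound on the Degree-1 Fourier Weight for Linear Threshold Functions, 2026, arXiv:2608.27908 (revised version).
19. Benjamini, I., Kalai, G., and Schramm, O., Noise Sensitivity of Boolean Functions and Applications to Percolation, *Publ. Math. IHÉS*, 1999, vol. 90, pp. 5–43.
20. Keller, N. and Klein, O., Proof of Tomaszewski's Conjecture on Randomly Signed Sums, *Adv. Math.*, 2022, vol. 407, article 108558.
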